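# The representer theorem for random fuzzy numbers: a necessary and sufficient condition on regular losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sinova, Gil and Van Aelst showed that, for an $L^2$ metric and a smooth loss $\rho$, the M-estimate of location of a finite sample of fuzzy numbers is a weighted mean of the sample. This paper extends their theorem from samples to distributions. Let $\rho$ be continuous and nondecreasing, with positive lower derivative on $(0,\infty)$ until it reaches its supremum. We prove that every integrably bounded random fuzzy number with finite expected loss has a fuzzy number-valued M-location if and only if $t\mapsto\rho(\sqrt t)$ is Lipschitz. Every M-location is then a weighted Aumann-type mean. Necessity holds without the assumption on the derivative. When $\rho$ is convex or $\rho(\sqrt t)$ is concave, the exact condition is $0<\rho(x)\le Cx^2$ for $x>0$. If $\rho(x)/x^2$ is unbounded near $0$, as for the spatial median, no tail bound on the supports short of uniform boundedness ensures existence, and the weighted mean expression can fail even on a bounded referential.

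**Index Terms**—Aumann-type mean, M-location, random fuzzy numbers, representer theorem, spatial median.

## I. INTRODUCTION

A summary of the central tendency of fuzzy data should itself be a fuzzy number. The Aumann-type mean [1] meets this requirement under a first moment condition, but it is sensitive to outliers. Sinova, Gil and Van Aelst [2] therefore proposed to minimize an average loss $\rho$ of the $L^2$ distances to the data.

Their main result [2, Theorem III-A.1] adapts a representer theorem of Kim and Scott [3]. It concerns differentiable losses for which $\phi(x)=\rho'(x)/x$ has a finite limit at $0$. It expresses the sample M-estimate as a convex combination of the observations, with weights proportional to $\phi$ at the residuals. In particular, the estimate is a fuzzy number.

That theorem does not cover the population value being estimated, whose existence is a hypothesis of the consistency theorem in [2]. Two lines of work are close to this question.

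- The estimators have been extended to functional data by Sinova, González-Rodríguez and Van Aelst [4], and to $p$-dimensional fuzzy sets by Sinova, Van Aelst and Terán [5]. For smooth losses, the population estimating equation in a Hilbert space underlies the influence functions in [3] and [4].
- Population minimizers are known to exist for medians and power losses in suitable infinite-dimensional spaces (Kemperman [6], Jaffe [7]), and for broad classes of losses on Riemannian manifolds (Lee and Jung [8]).

These results leave a difficulty open. Fuzzy numbers form a convex cone in a Hilbert space, but the cone is not closed. A minimizer in its closure may have unbounded support, and it may fail to be an average of the values of the random element.

This paper identifies, among regular losses, exactly those for which neither failure occurs under the moment condition that defines the Aumann-type mean. No differentiability or convexity is assumed. Sufficiency combines the direct method, as in [7], with a nonsmooth multiplier rule in the spirit of Clarke [9]. The main work lies in the necessity, which uses a gliding hump construction. We are not aware of an earlier necessary condition on the loss for this problem.

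Section II fixes the setting. Section III states the representer theorem, its converse and the results for median-type losses. Section IV contains final comments, and the proofs are in the Appendix.

## II. FUZZY NUMBERS AND THEIR RANDOM GENERATION

Let $\mathcal F=\mathcal F_c^*(\mathbb R)$ be the space of bounded fuzzy numbers. Thus the levels $U_\alpha$, $0\le\alpha\le1$, of $U\in\mathcal F$ are nonempty compact intervals, $U_0$ being the closed support. Arithmetic is level-wise. The *magnitude* of $U$ is
$$N(U)=\max\{|x|:x\in U_0\}.$$
We write $\mathcal F_c([q,r])$ for the fuzzy numbers supported in $[q,r]$, and $B_M=\mathcal F_c([-M,M])$.

### A. The distance and the Hilbert space

Fix $\theta>0$ and a probability measure $\nu$ on $[0,1]$ with a density that is positive on $(0,1)$.

**Definition II.1** ([10], [2]). The mid/spr distance is given by
$$D(U,V)^2=\int(\operatorname{mid}U_\alpha-\operatorname{mid}V_\alpha)^2\,d\nu(\alpha)+\theta\int(\operatorname{spr}U_\alpha-\operatorname{spr}V_\alpha)^2\,d\nu(\alpha),$$
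where mid and spr denote the centre and the radius of an interval.

We identify $U$ with its pair of mid and spr functions. Then $\mathcal F$ is a convex cone in the separable Hilbert space $H=L^2(\nu)\times L^2(\nu)$, with $\|(f,s)\|^2=\int(f^2+\theta s^2)\,d\nu$, and $D(U,V)=\|U-V\|$ (see [11]). We have $\|U\|\le\sqrt{1+\theta}\,N(U)$. Each $\mathcal F_c([q,r])$ is convex, and it is compact in $H$ by Helly's selection theorem and dominated convergence.

### B. Random fuzzy numbers and weighted means

**Definition II.2** ([1]). A *random fuzzy number* is an $\mathcal F$-valued mapping $X$ on a probability space such that all $\inf X_\alpha$ and $\sup X_\alpha$ are random variables. It is *integrably bounded* if $E\,N(X)<\infty$. Its *Aumann-type mean* is then the fuzzy number $\widetilde E(X)$ with levels $[E\inf X_\alpha,E\sup X_\alpha]$.

A random fuzzy number is a Borel random element of $H$ [11]. By Fubini's theorem, $\widetilde E(X)$ is its Bochner expectation. A *weighted Aumann-type mean* of $X$ is a fuzzy number $\widetilde E(wX)$, where $w\ge0$ is a random variable with $Ew=1$ and $E[wN(X)]<\infty$.

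## III. M-LOCATION OF A RANDOM FUZZY NUMBER

**Definition III.1.** A *loss* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$, not identically zero, with $\rho(0)=0$. Its supremum is denoted by $\rho(\infty)$. The *risk* of $X$ is
$$J(y)=E\,\rho(\|X-y\|),\qquad y\in H,$$
and $X$ has *finite risk* if $J$ is finite on $\mathcal F$. An *M-location* of $X$ is a minimizer of $J$ over $\mathcal F$. A *sample M-estimate* is an M-location of the empirical distribution.

Since $\rho$ need not be differentiable, the function $\phi$ is replaced by
$$\phi_-(x)=\liminf_{z\to x}\frac{2(\rho(z)-\rho(x))}{z^2-x^2},\qquad \phi_+(x)=\limsup_{z\to x}\frac{2(\rho(z)-\rho(x))}{z^2-x^2}.$$
Both equal $\rho'(x)/x$ at every $x>0$ where the derivative exists.

**Definition III.2.** A loss $\rho$

- is *regular* if $\phi_-(x)>0$ whenever $x>0$ and $\rho(x)<\rho(\infty)$;
- has a *plateau* if $\rho(a)=\rho(b)<\rho(\infty)$ for some $0\le a<b$;
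- is *standard* if $\rho$ is convex or $t\mapsto\rho(\sqrt t)$ is concave.

For differentiable losses, concavity of $\rho(\sqrt t)$ means that $\phi$ is nonincreasing. The Huber, Hampel and Tukey losses are standard and regular. The final constant piece of a redescending loss is not a plateau.

### A. Representer theorem for distributions

**Theorem III-A.1.** *For a regular loss $\rho$, the following statements are equivalent.*

*(i) There is $L<\infty$ such that*
$$\rho(b)-\rho(a)\le \tfrac L2\,(b^2-a^2)\qquad\text{for all }0\le a<b.\tag{L}$$

*(ii) Every integrably bounded random fuzzy number with finite risk has an M-location.*

*(iii) Every integrably bounded random fuzzy number $X$ with finite risk has an M-location, and each M-location $g$ satisfies*
$$g=\widetilde E(wX),\qquad w=W/EW,$$
*for a bounded random variable $W\ge0$ with $EW>0$ and*
$$\phi_-(D(X,g))\le W\le\phi_+(D(X,g))\quad\text{a.s. on }\{X\ne g\}.$$

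The value of $W$ on $\{X=g\}$ matters only for the normalization. For a differentiable loss, (L) says that $\phi$ is bounded, and the weights are proportional to $\phi(D(X,g))$, as in [2].

The necessity of (L) does not depend on regularity, and its failure can be seen in the estimates themselves.

**Theorem III-A.2.** *Let $\rho$ be any loss that violates (L) or has a plateau. Then some integrably bounded random fuzzy number $X$ with finite risk has no M-location. Moreover, for an independent sequence of copies of $X$, almost surely every sequence $\hat g_n$ of sample M-estimates satisfies $N(\hat g_n)\to\infty$.*

For standard losses the two theorems give a classification with no further side condition.

**Corollary III-A.3.** *For a standard loss, each of (ii) and (iii) holds if and only if there is $C<\infty$ such that*
$$0<\rho(x)\le Cx^2\qquad\text{for all }x>0.$$

The Huber, Hampel and Tukey losses pass this test, as does the nondifferentiable loss $\min\{x^2,c^2\}$. For these four, finite risk follows from integrable boundedness. Among the powers $x^p$, $p>0$, only $p=2$ passes. The losses $x^4$ and $(\max\{x-1,0\})^2$ satisfy the hypotheses of [2] and fail the test. Hence those hypotheses are neither necessary nor sufficient for distributions.

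### B. Samples and inherited properties

For samples, and more generally inside closed convex classes, existence needs no condition on the loss. The projection argument behind this is classical in location theory [12].

**Proposition III-B.1.** *Let $\rho$ be any loss.*

*(a) If $X$ has finite risk and takes values in a convex set $\mathcal C\subset\mathcal F$ that is closed in $H$, then $X$ has an M-location in $\mathcal C$. In particular, every sample has an M-estimate in its convex hull.*

*(b) Let $g$ be an M-estimate of $x_1,\dots,x_n$, and put $R_i=D(x_i,g)$. If all $\phi_+(R_i)$ are finite, there are $W_i\in[\phi_-(R_i),\phi_+(R_i)]$ such that $(\sum_iW_i)\,g=\sum_iW_i\,x_i$.*

Under the hypotheses of [2] we have $\phi_-=\phi_+=\phi$ on $[0,\infty)$. So (b) gives the formula of [2] whenever its normalizing sum is positive. Part (a) also applies to $\mathcal F_c([q,r])$ and to the trapezoidal fuzzy numbers, which form a finitely generated cone.

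The bounded weights in Theorem III-A.1 transfer properties of $X$ to $g$. If $w\le K$ and $d_H$ is the Hausdorff distance, the level-wise formula for $\widetilde E$ gives
$$N(g)\le K\,E\,N(X),\qquad d_H(g_\alpha,g_\beta)\le K\,E\,d_H(X_\alpha,X_\beta).$$
For instance, if $\alpha\mapsto X_\alpha$ is almost surely continuous, so is $\alpha\mapsto g_\alpha$.

### C. Median-type losses

The loss $\rho(x)=x$ defines the spatial median with respect to $D$. It differs from the two medians recalled in [2], which use $L^1$ metrics. For such a loss, stronger moment conditions do not restore the representer theorem.

**Theorem III-C.1.** *Let $\rho$ be any loss with $\limsup_{x\downarrow0}\rho(x)/x^2=\infty$.*

*(a) For every nonincreasing $T:[1,\infty)\to(0,1]$ there is a random fuzzy number $X$ with finite risk and*
$$P(N(X)>t)\le T(t)\qquad\text{for all }t\ge1\tag{1}$$
*that has no M-location. Its sample M-estimates satisfy $N(\hat g_n)\to\infty$ almost surely.*

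*(b) For all $q<r$ there is an $\mathcal F_c([q,r])$-valued random fuzzy number none of whose M-locations is a weighted Aumann-type mean of it.*

For standard losses this leads to the exact conditions in both situations.

**Corollary III-C.2.** *Let $\rho$ be a standard loss, positive on $(0,\infty)$.*

*(a) Fix $q<r$. All M-locations of all $\mathcal F_c([q,r])$-valued random fuzzy numbers are weighted Aumann-type means if and only if $\rho(x)=O(x^2)$ as $x\downarrow0$.*

*(b) Suppose that $\rho(x)=O(x^2)$ as $x\to\infty$, and let $T:[1,\infty)\to[0,1]$ be nonincreasing. Every random fuzzy number with finite risk satisfying (1) has an M-location if and only if one of the following holds:*

- *$T(t)=0$ for some $t$;*
- *$\int_1^\infty T(t)\,dt<\infty$ and $\rho(x)=O(x^2)$ as $x\downarrow0$.*

### D. An illustrative example

**Example III.1.** Let $\nu$ be Lebesgue measure and $\rho(x)=x$. Put $v_k(\alpha)=8^{-k}\sin(k\pi\alpha)$ for $k\ge1$, and $v_0=-\sum_{k\ge1}v_k$. All these functions have slope less than $1$ in absolute value. So there are fuzzy numbers $x_k$ with mid function $v_k$ and spread $1-\alpha$, each with support $[-1,1]$.

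Let $P(X=x_k)$ be proportional to $\|v_k\|_{L^2}$, and let $g=\mathrm{Tri}(-1,0,1)$. Since $\sum_{k\ge0}v_k=0$, we have $E[(X-g)/\|X-g\|]=0$. Thus $g$ minimizes the convex function $J$, uniquely because the $x_k$ are not collinear.

If $g=\sum_k\lambda_kx_k$ for a probability sequence $(\lambda_k)$, orthogonality of the sines forces $\lambda_k=\lambda_0$ for all $k$. This is impossible, so the median is not a weighted Aumann-type mean of $X$.

## IV. CONCLUDING REMARKS

Quadratic behaviour of the loss at the origin is not needed to place a sample M-estimate in the convex hull of the data. For distributions, the bound $\rho(x)=O(x^2)$ at the origin is indispensable, even on a bounded rating scale. This is a reason to prefer Huber's loss, with any positive tuning constant, to the absolute loss when the shapes of the data are unrestricted.

One class of losses is not settled here. It consists of the nonstandard losses that satisfy (L) and have no plateau, but whose lower derivative vanishes at some $x>0$ with $\rho(x)<\rho(\infty)$.

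## APPENDIX: PROOFS

### A. Minimizers in the Hilbert space

**Lemma A.1.** *Let $X$ have finite risk. Then $\inf_HJ<\rho(\infty)$, and the infimum is attained in every closed convex set that contains $X$ almost surely. If $J$ is continuous on $H$, the M-locations are exactly the minimizers over $H$ that belong to $\mathcal F$.*

*Proof.* The strict inequality is clear if $\rho(\infty)=\infty$. Otherwise it holds at any point of the support of the law of $X$.

If $\|y_n\|\to\infty$, Fatou's lemma gives $\liminf J(y_n)\ge\rho(\infty)$. So a minimizing sequence is bounded, and a subsequence converges weakly to some $m$. Along it, $\|X-m\|\le\liminf\|X-y_n\|$. Since $\rho$ is continuous and nondecreasing, Fatou's lemma shows that $m$ is a minimizer.

Projection onto a closed convex set does not increase the distance to any point of the set. This gives a minimizer in the set. Applied to the closure of $\mathcal F$, it gives $\inf_{\mathcal F}J=\inf_HJ$ when $J$ is continuous. ∎

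The risk is continuous on $H$ if $\|X\|$ is bounded. A finite risk is also continuous under (L) when $E\|X\|<\infty$, because
$$|\rho(\|X-y\|)-\rho(\|X-y'\|)|\le\tfrac L2\|y-y'\|\,(2\|X\|+\|y\|+\|y'\|).$$

**Lemma A.2.** *Let $X$ have finite risk and $E\|X\|<\infty$. Let $m$ minimize $J$ over $H$, and put $R=\|X-m\|$. Suppose that for some constant $K$, almost surely,*
$$|\rho(z)-\rho(R)|\le\tfrac K2|z^2-R^2|\qquad\text{whenever }z\ge0,\ |z-R|\le1.\tag{2}$$
*Then $E[W(X-m)]=0$ for some $W$ with $\phi_-(R)\le W\le\phi_+(R)\le K$. If $\rho$ is regular and $W$ is redefined as $1$ on $\{R=0\}$, then also $EW>0$.*

*Proof.* The functions $\phi_\pm$ are Borel, since $z$ may be restricted to rationals in their definition. Put $Z=X-m$. Fix a unit vector $u$, and write $\xi=\langle Z,u\rangle$.

For $0<\tau\le1$ we have $\|Z+\tau u\|^2-R^2=2\tau\xi+\tau^2$. Hence
$$\Delta_\tau=\frac{\rho(\|Z+\tau u\|)-\rho(R)}{\tau}$$
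satisfies $|\Delta_\tau|\le K(R+1)$ and
$$\limsup_{\tau\downarrow0}\Delta_\tau\le\phi_+(R)\xi^+-\phi_-(R)\xi^-.$$
Minimality gives $E\Delta_\tau\ge0$. By the reverse Fatou lemma,
$$E[\phi_+(R)\xi^+-\phi_-(R)\xi^-]\ge0.\tag{3}$$

The set $\mathcal W=\{W\in L^\infty:\phi_-(R)\le W\le\phi_+(R)\}$ is convex and weak* compact. Since $Z$ is integrable, $\{E[WZ]:W\in\mathcal W\}$ is convex and weakly compact in $H$. If this set omitted $0$, some unit vector $u$ would satisfy $E[W\xi]<0$ for all $W\in\mathcal W$. Taking $W=\phi_+(R)$ on $\{\xi>0\}$ and $W=\phi_-(R)$ elsewhere contradicts (3).

The redefinition does not change $E[WZ]$. If $EW=0$ afterwards, then $R>0$ and $\phi_-(R)=0$ almost surely. Regularity gives $J(m)=\rho(\infty)$, contrary to Lemma A.1. ∎

*Proof of Proposition III-B.1.* Part (a) follows from Lemma A.1. In (b), the same lemma shows that $g$ minimizes $J$ over $H$. For each $i$, the quotient defining $\phi_+(R_i)$ is bounded near $R_i$ and continuous elsewhere. There are finitely many residuals, so (2) holds and Lemma A.2 applies. ∎

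*Proof of Theorem III-A.1.* Assume (L), and let $X$ be integrably bounded with finite risk. By Lemmas A.1 and A.2, minimizers over $H$ exist, and each has the form $E[WX]/EW$ with $W$ bounded as in (iii). Since $WX$ is integrably bounded, each minimizer is a weighted Aumann-type mean, and so belongs to $\mathcal F$. These minimizers are therefore exactly the M-locations, which proves (iii).

Clearly (iii) implies (ii). That (ii) implies (i) follows from Theorem III-A.2, proved below. ∎

### B. Tools for the counterexamples

We say that $X$ *escapes* if
$$E\rho(\|X\|+t)<\infty\ \text{ for all }t>0,\qquad \min_{B_M}J>\inf_{\mathcal F}J\ \text{ for all }M>0.$$
Such an $X$ has finite risk and no M-location.

Its sample M-estimates also diverge in magnitude. Fix an integer $M$ and a point $y\in\mathcal F$ with $J(y)<\min_{B_M}J$. Averages of i.i.d. Bochner integrable elements of a separable Banach space converge almost surely to their mean [13]. Apply this in the space of continuous functions on the compact set $B_M\cup\{y\}$. The empirical risk converges uniformly there, so eventually no sample M-estimate lies in $B_M$. As $M$ is arbitrary, $N(\hat g_n)\to\infty$ almost surely.

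**Spikes.** For $A\ge\theta^{-1/2}$ choose $\alpha_A$ with $\theta A^2\nu([0,\alpha_A])=1$. Let $e_A\in\mathcal F$ have levels $[-A,A]$ for $\alpha\le\alpha_A$ and $\{0\}$ for $\alpha>\alpha_A$. Direct calculation gives, for $U\in\mathcal F$ and $A\le A'$,
$$\|e_A\|=1,\quad N(e_A)=A,\quad 0\le\langle U,e_A\rangle\le\frac{N(U)}A,\quad \langle e_A,e_{A'}\rangle=\frac A{A'}.\tag{4}$$

**Smoothed measures.** Let $\Pi$ be the orthogonal projection of $H$ onto the plane of constant pairs. Then $\|\Pi e_A\|=1/(\sqrt\theta A)$. Let $Q$ be the rectangle of constant pairs in $[0,1]^2$. Its elements are intervals of magnitude at most $2$ and norm at most $\sqrt{1+\theta}$.

For $x\in\mathcal F$ and $0<\delta\le1$, let $\sigma(x,\delta)$ be the uniform distribution on $x+\delta Q$. A *smoothed measure* is a finite sum $\mu=\sum_ip_i\sigma(x_i,\delta_i)$ with $p_i>0$. Put
$$J_\mu(y)=\int\rho(\|x-y\|)\,d\mu(x).$$
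By Lemma A.1, $J_\mu$ attains its minimum over $H$ at a fuzzy number.

The next lemma says that smoothing in two dimensions removes any roughness of the loss.

**Lemma A.3.** *Let $\rho$ be any loss, $\mu$ a smoothed measure and $S\subset H$ bounded. There is $C$ such that, for $y\in S$ and $\|v\|\le1$,*
$$J_\mu(y+v)-J_\mu(y)\le C\Big(\|v\|^2+\|\Pi v\|+\max_i|\langle y-x_i,v\rangle|\Big).$$

*Proof.* It suffices to consider $\mu=\sigma(x,\delta)$. Put $G(t)=\rho(\sqrt t)$ and $s(y)=\|(I-\Pi)(y-x)\|^2$. Then $J_\mu(y)=\Phi(\Pi(y-x),s(y))$, where
$$\Phi(z,s)=\frac1{|\delta Q|}\int_{\delta Q-z}G(\|\zeta\|^2+s)\,d\zeta$$
and $|\cdot|$ is area in the plane.

We claim that $\Phi$ is Lipschitz on bounded sets. In the variable $z$, the integrand is bounded, and the symmetric difference of $\delta Q-z$ and $\delta Q-z'$ has area $O(\|z-z'\|)$. In the variable $s$, let $\Lambda$ bound $\|\zeta\|^2$ on the domains of integration. For $s<s'$, monotonicity and polar coordinates give
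$$0\le\Phi(z,s')-\Phi(z,s)\le\frac\pi{|\delta Q|}\int_0^\Lambda[G(t+s')-G(t+s)]\,dt\le\frac{\pi\,G(\Lambda+s')}{|\delta Q|}(s'-s).$$
This proves the claim. The lemma now follows from
$$s(y+v)-s(y)=2\langle y-x,v\rangle-2\langle\Pi(y-x),\Pi v\rangle+\|(I-\Pi)v\|^2.\qquad∎$$

By (4), there is consequently $C=C(\mu,M)>0$, independent of $A$, such that
$$J_\mu(y+ue_A)-J_\mu(y)\le C(u^2+u/A)\qquad(y\in B_M,\ 0\le u\le1).\tag{5}$$

**The inductive construction.** Start with $\mu_0=\sigma(x_0,\delta_0)$. Suppose that at each stage $k\ge1$ the following step is possible.

> For arbitrarily small $p>0$ there are $x,y\in\mathcal F$, with $\|x\|$ bounded independently of $p$, and a set $S\subset\mathcal F$, bounded in $H$, such that
> $$J'=J_{\mu_{k-1}}+p\,\rho(\|x-\cdot\|)\quad\text{satisfies}\quad\inf_SJ'>J'(y).\tag{6}$$

Let $y_j$ and $\gamma_j>0$, $1\le j<k$, come from the earlier stages. Put $t_k=k+\sqrt{1+\theta}+\sum_{j<k}\|y_j\|$. Choose $(p_k,x_k,y_k,S_k)$ as in (6), with $p_k$ so small that
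$$p_k\big(1+\rho(\|x_k\|+t_k)\big)\le2^{-k}\min\{1,\gamma_1,\dots,\gamma_{k-1}\}.\tag{7}$$
Set $\mu_k=\mu_{k-1}+p_k\sigma(x_k,\delta_k)$. Since $\rho$ is uniformly continuous on bounded intervals, every sufficiently small $\delta_k$ gives
$$\gamma_k:=\inf_{S_k}J_{\mu_k}-J_{\mu_k}(y_k)>0.$$

The increasing limit $\mu$ of the $\mu_k$ has mass between $1$ and $2$. After normalization it is the law of a random fuzzy number $X$. By (7), $E\rho(\|X\|+t)<\infty$ for all $t$, and
$$J_\mu(y_k)\le J_{\mu_k}(y_k)+\gamma_k/2<\inf_{S_k}J_{\mu_k}\le\inf_{S_k}J_\mu.$$
Therefore the risk of $X$ satisfies
$$\inf_{S_k}J>\inf_{\mathcal F}J\qquad\text{for every }k.\tag{8}$$
In particular, $X$ escapes if $S_k\supset B_k$ for all $k$.

### C. Proof of Theorem III-A.2

In each case we construct an integrably bounded $X$ that escapes.

**Case 1: (L) fails.** Start the construction with $\mu_0=\sigma(0,1)$. At stage $k$ write $\mu=\mu_{k-1}$ and $\eta=2^{-k}$. Let $m\in\mathcal F$ minimize $J_\mu$, put $M=\max\{k,N(m)\}$, and take $C$ from (5). Since (L) fails and $b(b-a)\le b^2-a^2$, there are $0\le a<b$ with
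$$\rho(b)-\rho(a)>\frac C\eta\,b(b-a).\tag{9}$$

For large $A$ put $p=\eta/(bA)$. For $h\in[a,b]$ define
$$J_h(y)=J_\mu(y)+p\,\rho(\|m+he_A-y\|),\qquad V(h)=\inf_{\mathcal F}J_h.$$
We claim that, for every sufficiently large $A$, some $h\in[a,b]$ satisfies $\min_{B_M}J_h>V(h)$.

Suppose this fails for a given $A>M/b$. Then each $J_h$ attains $V(h)$ at some $y(h)\in B_M$. Moving the atom and the candidate by the same spike preserves the distance between them. So (5) gives, for $0<u\le\min\{1,b-h\}$,
$$V(h+u)\le J_{h+u}(y(h)+ue_A)\le V(h)+C(u^2+u/A).$$
Sum over a partition of $[a,b]$ and let its mesh tend to zero. This yields
$$V(b)-V(a)\le\frac{C(b-a)}A=p\,\frac C\eta\,b(b-a).$$

On the other hand, $V(a)\le J_\mu(m)+p\rho(a)$. By (4),
$$\|m+be_A-y(b)\|\ge\langle m+be_A-y(b),e_A\rangle\ge b-M/A,$$
so $V(b)\ge J_\mu(m)+p\rho(b-M/A)$. It follows that
$$\rho(b-M/A)-\rho(a)\le\frac C\eta\,b(b-a).$$
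For large $A$ this contradicts (9), and the claim is proved.

Thus (6) holds with $x=m+he_A$ and $S=B_M$. Here $\|x\|\le\|m\|+b$, and $p\to0$ as $A\to\infty$. By taking $A$ large we may also ensure that
$$p\,(N(x)+2)\le p(M+2)+\eta\le2\eta.$$
The resulting $X$ escapes, and $E\,N(X)\le2+\sum_k2^{1-k}<\infty$.

**Case 2: $\rho$ has a plateau $[a,b]$.** Enlarge $b$ so that $\rho(x)>\rho(b)$ for all $x>b$, and put $d=(b-a)/2$.

For $k\ge1$ let $A_k=2^k\theta^{-1/2}$ and $f_k=e_{A_k}$. The Gram matrix $\langle f_j,f_k\rangle=2^{-|j-k|}$ has row sums at most $3$. Hence $\sum_k\langle v,f_k\rangle^2\le3\|v\|^2$ for $v\in H$.

The fuzzy numbers $m_k=\sum_{j=1}^k2^{-j}f_j$ converge to some $m\in H$. Since $A_k\langle m,f_k\rangle\ge k\theta^{-1/2}$, (4) shows that $m\notin\mathcal F$. For large $k$ put
$$x_k=m_k+(b-2^{-k})f_k\in\mathcal F,\qquad z_k=x_k-m.$$
Then $\|z_k\|\le b$ and $\|z_k-bf_k\|\le2^{1-k}$. Consequently
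$$\sum_k\langle v,z_k\rangle^2\le\Gamma\|v\|^2,\qquad\Gamma=6b^2+3.$$

Retain only the indices $k\ge k_0$, with $k_0$ so large that $\|z_k\|\ge b-d$ and $\|z_k\|^2\ge b^2-d^2/4$. Let $X=x_k$ with probability $\pi_k\in(0,\varepsilon]$, where the $\pi_k$ eventually decrease fast enough that $E\,N(X)<\infty$. Then $J(m)=\rho(b)$. We compare this with $J(m+v)$.

- Suppose $0<\|v\|\le d$. Then $\|z_k-v\|\ge a$ for every $k$, and $\|z_k-v\|^2\to b^2+\|v\|^2$. So $J(m+v)>\rho(b)$.
- Suppose $\|v\|>d$. At most $16\Gamma/d^2$ indices satisfy $\langle v,z_k\rangle>\|v\|^2/4$. For the others, $\|z_k-v\|^2\ge b^2+d^2/4$. Hence
$$J(m+v)\ge\Big(1-\frac{16\Gamma\varepsilon}{d^2}\Big)\rho\Big(\sqrt{b^2+d^2/4}\Big)>\rho(b),$$
provided $\varepsilon$ was chosen small enough. This choice does not depend on $v$.

So $m$ is the unique minimizer over $H$. Since $\|X\|$ is bounded, $J$ is continuous and $\inf_{\mathcal F}J=J(m)$. The compact sets $B_M$ omit $m$, so $X$ escapes. ∎

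### D. Proof of Theorem III-C.1

**(a)** Start with $\mu_0=\sigma(0,1/2)$, which is carried by $B_1$. At stage $k$ take $\mu,m,M,C$ as in Case 1 above. Fix any $p$ with $0<p\le2^{-k}T(3M+2)$.

By hypothesis there are arbitrarily small $h\in(0,1]$ with $p\rho(h/2)>2Ch^2$. Choose one for which $A=2M/h\ge\theta^{-1/2}$, and put $x=m+he_A$. Then $\|x\|\le\|m\|+1$ and $N(x)\le3M$. By (4), every point of $B_M$ is at distance at least $h-M/A=h/2$ from $x$. Using (5) and $M\ge1$,
$$J'(x)\le J_\mu(m)+2Ch^2<J_\mu(m)+p\rho(h/2)\le\inf_{B_M}J'.$$
So (6) holds with $y=x$ and $S=B_M$, and the resulting $X$ escapes.

Let $M_k$ be the value of $M$ at stage $k$. The measure added at that stage is carried by $B_{3M_k+2}$. For $t\ge1$ we obtain
$$P(N(X)>t)\le\sum_{k:\,3M_k+2>t}2^{-k}T(3M_k+2)\le T(t).$$

**(b)** Put $\lambda=(r-q)/4$. Let $x_0$ have constant mid function $(q+r)/2$ and spread $\lambda(1-\alpha)$. Let $P_k$ be the orthonormal polynomial of degree $k$ in $L^2(\nu)$, and put $u_k=(P_k,0)\in H$ for $k\ge1$.

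We run the construction with numbers $h_k,\delta_k\in(0,1]$ subject to
$$h_k\Big(\max_{[0,1]}|P_k|+\max_{[0,1]}|P_k'|\Big)\le2^{-k-1}\lambda,\qquad\delta_k\le2^{-k-3}\lambda.$$
The measure $\mu_k$ will be carried by the compact convex set
$$\mathcal C_k=x_0+\sum_{j=1}^k[0,h_j]\,u_j+\sum_{j=0}^k\delta_jQ.$$
These sets increase with $k$. Their elements have mid functions of slope at most $\lambda/2$ in absolute value, and nonnegative spreads of slope $-\lambda$. Their endpoints lie within $2\lambda$ of $(q+r)/2$. Hence $\mathcal C_k\subset\mathcal F_c([q,r])$.

At stage $k$ let $m\in\mathcal C_{k-1}$ minimize $J_{\mu_{k-1}}$ over $H$. The vector $u_k$ is orthogonal to $\mathcal C_{k-1}$, and $\Pi u_k=0$. So Lemma A.3 gives
$$J_{\mu_{k-1}}(m+hu_k)\le J_{\mu_{k-1}}(m)+Ch^2\qquad(0<h\le1).$$
Given $p>0$, choose an admissible $h_k$ with $p\rho(h_k/2)>Ch_k^2$. Put $x=y=m+h_ku_k$ and
$$S_k=\{U\in\mathcal F_c([q,r]):\langle U,u_k\rangle\le h_k/2\}.$$
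Every point of $S_k$ is at distance at least $h_k/2$ from $x$, so (6) holds.

The resulting $X$ takes values in $\bigcup_k\mathcal C_k$. Always $\langle X,u_k\rangle\le h_k$, and $\langle X,u_k\rangle=0$ when $X\in\mathcal C_{k-1}$. Let $w\ge0$ with $Ew=1$. By dominated convergence,
$$\langle\widetilde E(wX),u_k\rangle\le h_k\,E[w\,\mathbf 1\{X\notin\mathcal C_{k-1}\}]\le h_k/2$$
for large $k$. Thus $\widetilde E(wX)$ belongs to some $S_k$. By (8), it is not an M-location. ∎

### E. Proofs of the corollaries

We first record two facts about standard losses.

- If $\rho$ is convex, then $\phi_-(x)\ge\rho(x)/x^2$ for $x>0$. Also, for $0\le a<b$,
$$\rho(b)-\rho(a)\le(b-a)\frac{\rho(2b)}b\le\frac{\rho(2b)}{b^2}(b^2-a^2).$$
- If $G(t)=\rho(\sqrt t)$ is concave, then $\phi_-(x)=2G'_+(x^2)$ is nonincreasing, and it is positive while $\rho(x)<\rho(\infty)$. All difference quotients of $G$ are at most $\lim_{t\downarrow0}G(t)/t$.

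Hence a standard loss that is positive on $(0,\infty)$ is regular. If in addition $\rho(x)=O(x^2)$ at $0$, then (L) holds on each bounded interval. If $\rho(x)\le Cx^2$ everywhere, then (L) holds globally.

*Proof of Corollary III-A.3.* Sufficiency follows from these facts and Theorem III-A.1. If $\rho$ vanishes at a positive point, it has a plateau. If $\rho(x)/x^2$ is unbounded, (L) fails. In either case Theorem III-A.2 applies. ∎

*Proof of Corollary III-C.2.* (a) Suppose $\rho(x)=O(x^2)$ at $0$. By Lemma A.1, an M-location minimizes $J$ over $H$. Its residuals are bounded, so (2) holds, and Lemma A.2 gives the representation. The converse follows from Theorem III-C.1(b), since an M-location exists by Proposition III-B.1(a).

(b) The first condition is sufficient by Proposition III-B.1(a), and the second by Corollary III-A.3. For necessity, Theorem III-C.1(a) leaves only the case in which $\rho(x)\le Cx^2$ everywhere and $\int_1^\infty T=\infty$.

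In that case $\sum_j2^jT(2^j)=\infty$. The numbers $\tau_j=\min\{T(2^j),2^{-j}\}$ decrease to $0$ and still satisfy $\sum_j2^j\tau_j=\infty$. Put $\pi_j=\tau_j-\tau_{j+1}$. For every $j_0$,
$$\sum_{j\ge j_0}2^j\pi_j\ge\sum_{j\ge j_0}2^{j-1}\tau_j=\infty.$$

Choose $h>0$ with $\rho(2h)<\rho(\infty)$. By the facts above, $\phi_-\ge c>0$ on $[h/2,2h]$. Take $j_0$ so large that $2^{j_0}/h\ge\theta^{-1/2}$ and
$$(1-\tau_{j_0})\rho(h/2)>\tau_{j_0}\rho(h).$$
Let $X=h\,e_{2^j/h}$ with probability $\pi_j$ for $j\ge j_0$, and let $X=0$ otherwise. The $j$th value has magnitude $2^j$, so (1) holds. Also $\|X\|\le h$.

Suppose that $g$ is an M-location. From $J(g)\le J(0)=\tau_{j_0}\rho(h)$ we get $\|g\|<h/2$. Lemmas A.1 and A.2 give $(EW)\,g=E[WX]$, with $W$ bounded and $W\ge c$ on $\{X\ne0\}$. Take the inner product with $Ae_A$ and use (4):
$$(EW)\,N(g)\ge c\sum_{j\ge j_0,\ 2^j\le hA}2^j\pi_j.$$
The right side tends to infinity with $A$, a contradiction. ∎
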